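\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\tO}{\widetilde O}
\newcommand{\M}{\mathcal M}
\newcommand{\Sm}{\mathcal S}
\newcommand{\col}{\mathsf{col}}
\newcommand{\gX}{\mathsf X}
\newcommand{\gY}{\mathsf Y}
\newcommand{\gZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}

\title{Polynomial Round Lower Bounds for the `*' Wildcard\\
in the Equality-Comparison Model\\ and under the Random Oracle Methodology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pattern with `*' wildcards, each standing for an arbitrary string, can be matched against a text in linear time by a greedy scan. Hajiaghayi, Saleh, Seddighin, and Sun left open whether this can be done in polylogarithmically many rounds of massively parallel computation (MPC) with near-linear total memory. We give a negative answer in two settings. In both, any polynomial saving over brute force costs polynomially many rounds.
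\begin{itemize}
\item \textbf{Equality comparisons, unconditionally.} Suppose the alphabet is unbounded and characters can only be tested for equality. For texts of length $n$ and patterns of length $m\le\sqrt n$, an algorithm with $nm^{1-\eps}$ comparisons needs $m^{\Omega(\eps^4)}$ rounds. Hence comparison-based MPC algorithms with near-linear total memory and local memory $\tO(n^{1-x})$, $x>1/2$, need $n^{\Omega(1)}$ rounds.
\item \textbf{Arbitrary messages, conditionally.} Let $0<\eps\le x<1$. We define a problem that provably needs $n^{\Omega(x\eps^4)}$ rounds on $\tO(n^{2x-\eps})$ machines of memory $\tO(n^{1-x})$ in the random oracle model. With any low-depth hash function in place of the oracle, it reduces to `*' matching over a binary alphabet. If some such hash function preserves its hardness, the same bound therefore holds for `*' matching against all MPC algorithms with polynomial local time. With $O(n^{2x})$ machines, $O(\log n)$ rounds suffice.
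\end{itemize}
The hard instances only ask whether one string is a subsequence of another. Under the same hash assumption, this task needs $n^{2-o(1)}$ work on a PRAM when the depth is $n^{o(1)}$.
\end{abstract}

\section{Introduction}

Many linear-time string algorithms have efficient parallel counterparts. Exact matching takes $O(\log\log m)$ rounds and $O(n)$ character comparisons~\cite{BG90}. In the MPC model, Hajiaghayi, Saleh, Seddighin, and Sun~\cite{HSSS} obtained constant rounds and near-linear total memory for exact matching and for the wildcards `?' and `+'. The same is now known for suffix arrays, dictionary matching, and longest common substrings~\cite{CGKP}.

The wildcard `*', familiar from file name patterns and from the SQL operator \texttt{LIKE}, has been an exception. Sequentially, one finds the first occurrence of the first star-free piece of the pattern, then the next occurrence of the second piece, and so on. The algorithms of~\cite{HSSS} take $O(\log n)$ rounds when the pattern fits in one machine, or when no piece is a prefix of another. Whether polylogarithmically many rounds suffice in general is the question left open there.

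The usual evidence against parallel algorithms does not address this question. The problem is in logarithmic space, so $\mathsf P$-completeness is not available. Lohrey~\cite{Loh} proved that subsequence testing is $\mathsf{NC}^1$-hard, but this is consistent with logarithmic depth and linear work. Lower bounds on sequential time cannot apply to a linear-time problem. Finally, MPC lower bounds with no restriction and no assumption face barriers from circuit complexity~\cite{RVW}.

We follow two established routes around those barriers. The first is the parallel comparison model, in which Breslauer and Galil~\cite{BG92} proved an $\Omega(\log\log m)$ round bound for exact matching. The second is the random oracle methodology, which Chung, Ho, and Sun~\cite{CHS} brought to MPC. Their function stays hard on any polynomial number of machines, whereas `*' matching does not, so a different source of hardness is needed.

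\medskip\noindent\textbf{The MPC model:} There are $\M$ machines, each with $\Sm$ words of $O(\log n)$ bits~\cite{KSV,GSZ}. In a round, each machine computes locally and then sends and receives at most $\Sm$ words. We fix $0<x<1$ and take $\Sm=\tO(n^{1-x})$. Near-linear total memory, the setting of~\cite{HSSS}, means $\M=\tO(n^x)$.

\subsection{Our Results and Techniques}

Throughout, $c=2^{-25}$. Our first result needs no assumption.

\medskip\noindent\textbf{Theorem~\ref{thm:cmp}} (restated). \textit{Fix $0<\eps<1$, let $m$ be large, and let $n\ge m^2$. Over an unbounded alphabet, no randomized algorithm that only tests characters for equality solves `*' matching with $nm^{1-\eps}$ comparisons in $m^{c\eps^4}$ rounds.}\medskip

One round of $nm$ comparisons always suffices. For $x>1/2$, the theorem shows that the condition $m=O(n^{1-x})$ in~\cite{HSSS} cannot be relaxed by a polynomial factor for comparison-based algorithms (Corollary~\ref{cor:cmp}).

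The comparison model excludes sorting, hashing, and FFT. Our second result allows them all. We prove a lower bound relative to a random oracle (Theorem~\ref{thm:ro}), and a reduction that works for every low-depth replacement of the oracle (Theorem~\ref{thm:red}). Both theorems are unconditional. Joining them takes Hypothesis~\ref{hyp}, which says that some low-depth hash function preserves the oracle lower bound.

\medskip\noindent\textbf{Corollary~\ref{cor:main}(a)} (restated). \textit{Assume Hypothesis~\ref{hyp} and fix $0<\eps\le x<1$. An MPC algorithm for `*' matching over $\{0,1\}$, with $\tO(n^{2x-\eps})$ machines of memory $\tO(n^{1-x})$ and polynomial local time, needs $\Omega(n^{cx\eps^4})$ rounds.}\medskip

The case $\eps=x$ is the question of~\cite{HSSS}. The exponent $2x$ is optimal by a routine tiling algorithm (Observation~\ref{obs:up}). We make no claim that the exponents in our round bounds are optimal.

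\begin{table}[h]\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Setting & Resources & Rounds & Reference\\\hline
$m=O(n^{1-x})$ & $O(n^x)$ machines & $O(\log n)$ & \cite{HSSS}\\
$m\le n$ & $O(n^{2x})$ machines & $O(\log n)$ & Observation~\ref{obs:up}\\\hline
Equality tests, $m\le\sqrt n$ & $nm^{1-\eps}$ comparisons & $m^{\Omega(1)}$ & Theorem~\ref{thm:cmp}\\
Equality tests, $x>1/2$ & $\tO(n^x)$ machines & $n^{\Omega(1)}$ & Corollary~\ref{cor:cmp}\\
Polynomial local time, Hypothesis~\ref{hyp} & $\tO(n^{2x-\eps})$ machines & $n^{\Omega(1)}$ & Corollary~\ref{cor:main}\\\hline
\end{tabular}
\caption{Bounds for `*' matching.}
\end{table}

The greedy scan resembles pointer chasing, but its trajectories cannot cross: a scan that is ahead never falls behind. This blocks the direct embedding of random pointers. We use instead an \emph{address tree} (Section~\ref{sec:tree}). At each node, the parity of the first few children is an address that selects the remaining children. Evaluating the tree reads $N$ entries of an $N\times N$ table. We show that in few rounds an algorithm learns few of the addresses above a typical leaf, so it must probe almost $N^2$ entries.

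Section~\ref{sec:walk} evaluates the tree by a non-crossing walk whose length is only slightly more than $N$. Addresses and partial sums are stored in the position of the pattern pointer. They cannot simply be erased, since that would make trajectories cross, so we compute them again and subtract them. Sections~\ref{sec:cmp} and~\ref{sec:ro} turn the walk into strings.

Several ingredients come from earlier work. The closest construction is Lohrey's~\cite{Loh}, which also drives the greedy scan by monotone maps and keeps a stack in the pattern offset. It pays for the whole range of offsets at every map. We can afford to pay only for the distance moved. Erasing by recomputation is due to Bennett~\cite{Ben}, and our reuse of an occupied counter is in the spirit of catalytic computation~\cite{BCKLS}. The formula gadgets follow those for longest common subsequence~\cite{AHVW,AB}. The bound on the keys known to a machine is a form of the compression argument used in~\cite{CHS}. Iterated random lifts appear in~\cite{BL}.

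\section{Preliminaries}

We write $[k]=\{0,\dots,k-1\}$. Algorithms may be randomized and must be correct with probability at least $2/3$. Sorting and prefix sums take $O(1)$ MPC rounds with linear total memory~\cite{GSZ}.

\begin{problem}[`*' matching]
Given a text $T\in\Sigma^n$ and a pattern $P$ over $\Sigma\cup\{*\}$ of length at most $m\le n$, decide whether the stars can be replaced by strings so that $P$ becomes a substring of $T$.
\end{problem}

Write $V\preceq T$ if $V$ is a subsequence of $T$. This holds exactly when the pattern $*v_1*v_2*\cdots*v_{|V|}*$ matches $T$. It also holds exactly when the \emph{greedy scan}, which matches each symbol of $V$ as early as possible, consumes all of $V$.

\begin{observation}\label{obs:up}
`*' matching can be solved in $O(\log n)$ rounds on $O(n^{2x})$ machines.
\end{observation}
\begin{proof}
Let $V$ be $P$ without its stars. From state $(i,y)$, go to $(i+1,y)$ if a piece starts at position $y+1$ of $V$ and does not occur at position $i+1$ of $T$. Otherwise go to $(i+1,y+1)$. The pattern matches if and only if the path from $(0,0)$ reaches $y=|V|$ with $i\le n$. Give each $\Sm\times\Sm$ tile of states to a machine. Pieces of length at most $\Sm$ are tested locally. Each of the $O(m/\Sm)$ longer pieces is located by exact matching, in $O(1)$ rounds and $O(n)$ memory~\cite[Theorem 1.7]{CGKP}. For each of the $O(\Sm)$ states through which a tile can be entered, its machine finds where the path leaves. Pointer jumping finishes the computation.
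\end{proof}

Given $0<\eps<1$, let $d$ be the least power of two with $d\ge30/\eps$. Then $32\le d<60/\eps$ and $c\eps^4\le1/(2d^4)$. We use the constants
\[
w=d^2,\qquad r=2^d,\qquad k=r^d=2^w,\qquad \kappa=r^8k=k^{1+8/d}.
\]
An element $i\in[k]$ has $w$ bits, or equivalently $d$ digits $i_1,\dots,i_d$ in base $r$. We denote digitwise addition modulo $r$ by $\boxplus$.

\section{Address Trees}\label{sec:tree}

Fix integers $h\ge0$ and $L\ge1$, and put
\[
\Lambda=h+L,\qquad B=k^h,\qquad D=k^L,\qquad N=BD,\qquad W=\kappa^\Lambda.
\]
A \emph{cell} of level $\ell$ is a pair $(\sigma,\rho)$ of words in $[k]^{\Lambda-\ell}$. The \emph{root} is the only cell of level $\Lambda$. The cells of level $0$ form an $N\times N$ table, with $(\tau,j)$ in \emph{row} $\tau$ and \emph{column} $j$. Levels $1,\dots,h$ are \emph{public} and levels $h+1,\dots,\Lambda$ are \emph{secret}. Public levels are needed only in Section~\ref{sec:ro}.

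\begin{definition}
An \emph{address tree} is given by a shift $s(C)\in[k]$ for each cell $C$ of a public level, and an entry $z(C)$ for each cell of level $0$. An entry consists of an answer bit and one $w$-bit field for each secret level. The value of a level-$0$ cell is its entry. The value of a cell $C=(\sigma,\rho)$ of level $\ell\ge1$ is the bitwise XOR of the values of its $k$ children, which are as follows.
\begin{itemize}
\item If $\ell$ is secret, the \emph{head} children are $(\sigma i,\rho0)$ for $i<k/d$. Let $s(C)$ be field $\ell$ of the XOR of their values. The \emph{body} children are $(\sigma i,\rho(i\boxplus s(C)))$ for $i\ge k/d$.
\item If $\ell$ is public, there are only body children, $(\sigma i,\rho(i\boxplus s(C)))$ for $i\in[k]$.
\end{itemize}
The \emph{answer} is the answer bit of the value of the root.
\end{definition}

Induction on the level gives the following.

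\begin{fact}\label{fact}
A cell $(\sigma,\rho)$ of level $\ell$ has exactly one level-$0$ descendant in each row beginning with $\sigma$, and its value is the XOR of their entries. Which cells these are depends only on the public shifts and on the fields of levels at most $\ell$ in those rows.
\end{fact}

In the \emph{probe game}, the public shifts are fixed and known, and the entries are independent and uniform. Any number of players with shared randomness try to find the answer. In a round, each player adaptively probes entries from at most $B$ distinct rows. All probes and their outcomes are published at the end of the round.

\begin{theorem}\label{thm:game}
If the players use $R\le D^{1/d^4}/10$ rounds and at most $ND^{1-4/d}/100$ probes in expectation, they are correct with probability less than $0.51$.
\end{theorem}

The idea is that a random root-to-leaf path cannot pass many completed heads without entering one. Most unfinished leaves therefore lie below few known addresses.

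\begin{proof}
We may assume $R\ge1$. Since $D^{1/d^4}=2^{L/d^2}$, we have $\exp(-L/d^2)\le1/(10R)$.

Call the descendants of the root \emph{true}. A row is \emph{found} once its true cell has been probed. A \emph{node} is a word $\sigma$ of length less than $L$. Its \emph{head} is the set of rows beginning with $\sigma i$ for some $i<k/d$. A node is \emph{exposed} in a round if at most $B$ rows of its head are unfound when the round starts. When a row $\tau$ is first found, we put it in the first class below that applies.

\begin{enumerate}
\item \emph{More than $2L/d$ of the first $L$ symbols of $\tau$ are less than $k/d$.} By the Chernoff bound, there are at most $N\exp(-L/(3d))\le N/10$ such rows.
\item \emph{The row is in the head of an exposed node.} Over the whole game, each node accounts for at most $B$ rows, namely those unfound when it first becomes exposed. There are fewer than $2D/k$ nodes, so this class has at most $N/10$ rows.
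\item \emph{At least $L/d$ prefixes of $\tau$ are exposed.} Fix the round and choose a uniform row symbol by symbol. At each exposed prefix, it enters the head with probability $1/d$. So it passes at least $L/d$ exposed prefixes without entering their heads with probability at most $(1-1/d)^{L/d}\le1/(10R)$. Over all rounds, this class has at most $N/10$ rows.
\item \emph{All other found rows.}
\end{enumerate}

We bound the expected size of class 4. Consider a probe $(\tau,j)$ and condition on the \emph{view} of the player making it. The view consists of the shared randomness, the published probes, and this player's earlier probes in the round. Entries outside the view remain independent and uniform. Let $C_\ell$ be the cell of level $\ell$ formed by prefixes of $\tau$ and $j$. For each secret level $\ell$ at which the next symbol of $\tau$ is at least $k/d$, let $E_\ell$ be the event that
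\begin{enumerate}
\item[(a)] some level-$0$ descendant of a head child of $C_\ell$ is outside the view, and
\item[(b)] $C_{\ell-1}$ is a child of $C_\ell$.
\end{enumerate}
By Fact~\ref{fact}, the fields below $\ell$ determine the descendants in (a). Given these fields, if (a) holds then $s(C_\ell)$ is an XOR with an independent uniform term. Condition (b) prescribes $s(C_\ell)$, so $\Pr[E_\ell]\le1/k$. Moreover, $E_\ell$ depends only on the rows in the head of the corresponding prefix of $\tau$. These heads are disjoint, because $\tau$ continues through the body at each of these levels. Hence the events $E_\ell$ are independent.

Suppose the probe finds a row of class 4. Then all the $C_\ell$ are true. At $(1-3/d)L$ or more secret levels, $\tau$ continues through the body of an unexposed node. The head of such a node had more than $B$ unfound rows at the start of the round, and the player has since touched at most $B$ rows. Thus $E_\ell$ holds at all these levels. A union bound over sets of levels shows that this has probability at most
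\[
2^Lk^{-(1-3/d)L}\le D^{-(1-4/d)}.
\]
So class 4 has expected size at most $N/100$. Finding every row requires it to have size at least $0.7N$, which has probability at most $1/70$.

Finally, condition on the shared randomness, all probes, and all fields. This determines the true cells. If some row is unfound, the answer bit of its true cell is still uniform, and so is the answer. The success probability is at most $1/2+1/140$.
\end{proof}

\section{Evaluating an Address Tree by a Walk}\label{sec:walk}

A \emph{walk} is given by predicates $f_0,f_1,\ldots$ on the nonnegative integers. Its \emph{pointer} follows
\[
y_0=0,\qquad y_{t+1}=y_t+1+f_t(y_t).
\]

\begin{theorem}\label{thm:walk}
There are a map $\col:\mathbb N\to[k]^\Lambda$ and a walk of $6W$ steps that, for every address tree, ends at $8W$ if the answer is $0$ and at $9W$ if it is $1$. Each $f_t(y)$ has one of the following forms, where the form, the bit position, $\tau$, and $\sigma$ depend only on $t$:
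\begin{enumerate}
\item a function of $y$ that does not depend on the tree;
\item a bit, possibly negated, of $z(\tau,\col(y))$;
\item a bit, possibly negated, of a public shift $s(\sigma,\rho)$, where $\rho$ is a prefix of $\col(y)$.
\end{enumerate}
For $y<9W$, the map $\col$ and the functions of form 1 have circuits of fan-in two and depth $O(\log\log W)$. A description of $f_t$ is computable from $t$ in time polylogarithmic in $W$.
\end{theorem}

\subsection{Programs on an offset}

A \emph{program} is a sequence of operations on an integer \emph{offset} $p$. Each operation has a duration, and the \emph{clock} $\theta$ is the total duration so far. There are two operations.
\begin{itemize}
\item A \emph{read} of a predicate $F$ has duration $4$ and adds $F(\theta+p)$ to $p$.
\item A \emph{move} of duration $4\Delta$ replaces $p$ by $\phi(p)$. Here $\phi:\mathbb Z\to\mathbb Z$ is nondecreasing, and its displacement $|\phi(p)-p|$ is always at most $\Delta$.
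\end{itemize}
Identity moves serve as padding. If we specify a move only on a periodic set of offsets, we extend it by first rounding down to that set.

\begin{lemma}\label{lem:sim}
An operation of duration $4\Delta$ is simulated by $3\Delta$ steps of a walk, so that $y=\theta+p$ holds between operations.
\end{lemma}
\begin{proof}
For a read, use the predicates $F,1,0$. For a move, let $\psi=\phi+\Delta$, so that $p\le\psi(p)\le p+2\Delta$. Before step $i\in[3\Delta]$, write the pointer as $\theta+i+q$ and use the predicate $\psi(q-i)>q$. We claim that $q=\min(p+i,\psi(p))$ throughout. If $q=p+i<\psi(p)$, the predicate is true. If $q=\psi(p)\le p+i$, then $\psi(q-i)\le\psi(p)=q$ and it is false. The claim follows by induction, and the pointer ends at $\theta+3\Delta+\psi(p)=\theta+4\Delta+\phi(p)$.
\end{proof}

A \emph{routine of scale $a$} for a bit $b$ adds $ab$ to the offset when started at a multiple of $a$. Every routine comes with a \emph{twin} for $1-b$ of the same duration.

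\begin{lemma}\label{lem:par}
Routines of scale $a$ for $b_1,\dots,b_q$, where $q\ge2$, give a routine of scale $4a$ for $b_1\oplus\dots\oplus b_q$. It consists of two passes over the routines, a move, two passes over their twins, and another move. Both moves have displacement at most $2qa$. At each call, the offset exceeds its initial value by between $0$ and $(2q+1)a$.
\end{lemma}
\begin{proof}
Start at $p_0\in4a\mathbb Z$. After two passes, $p=p_0+2a\sum_i b_i$. The first move, specified on $2a\mathbb Z$, adds $a$ if $p/(2a)$ is odd. It is nondecreasing and adds $ab$, where $b$ is the desired parity. The twin passes bring the offset to $p_0+2qa+ab$. The last move subtracts $2qa$ and rounds up to a multiple of $4a$. For the twin, replace ``odd'' by ``even''.
\end{proof}

A routine's bit may depend on the pointer. Whenever we use the lemma, we will check that all four calls concern the same bit.

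\subsection{The recursive program}

Put $u_t=r^3(8r)^{t-1}$ and $U=u_{d+1}=r^6k$, so that $\kappa=r^2U$. For $v\in[\kappa]$, define $\pi(v)\in[k]$ as follows. If $v\bmod32U<16U$, then $\pi(v)=0$. Otherwise digit $t$ of $\pi(v)$ is $\lfloor v/u_t\rfloor\bmod r$. To obtain $\col(y)$, write $y\bmod W$ with $\Lambda$ digits in base $\kappa$, most significant first, and apply $\pi$ to each digit.

\begin{lemma}\label{lem:rec}
For every level $\ell$, word $\sigma\in[k]^{\Lambda-\ell}$, and bit position, there is a program of duration $8\kappa^\ell$, with a twin, that behaves as follows. Suppose $\theta$ and $p$ are nonnegative multiples of $\kappa^\ell$ at the start, and let $\rho$ be the prefix of $\col(\theta+p)$ of length $\Lambda-\ell$. Then the program adds $\kappa^\ell b$ to the offset, where $b$ is the chosen bit of the value of $(\sigma,\rho)$.
\end{lemma}
\begin{proof}
For $\ell=0$, use one read and padding. Let $\ell\ge1$ and $s=s(\sigma,\rho)$. We measure the clock, offset, and pointer from their initial values, in units of $\kappa^{\ell-1}$. By induction, the program for $\sigma i$ has duration $8$ and scale $1$. When called at pointer $v\in[\kappa]$, with integral clock and offset, it evaluates the cell $(\sigma i,\rho\,\pi(v))$.

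\medskip\noindent\emph{Sweeps.} A sweep computes the XOR of one bit over a set $I\subseteq[k]$ of children. Begin with $k$ routines: the program for $\sigma i$ if $i\in I$, and a routine for the constant $0$ otherwise. Pad each to duration $u_1$. For $t=1,\dots,d$, use Lemma~\ref{lem:par} to combine each group of $r$ routines whose indices agree on digits $t+1,\dots,d$, in order of digit $t$. Give each of the two moves duration $ru_t$, which suffices because their displacement is at most $r^3/2$. Pad the result to duration $u_{t+1}=8ru_t$.

The sweep has scale $a:=4^d=r^2$ and duration $U$. At any call for child $i$, the pointer has advanced since the start of the sweep by
\begin{equation}\label{eq:adv}
\gamma+\sum_{t=1}^d(i_t+rq_t)u_t,\qquad q_t\in\{0,1,3,4\},\quad 0\le\gamma\le(2r+1)\frac{4^d-1}3<u_1.
\end{equation}
The sum is the change in the clock, and $\gamma$ is the change in the offset.

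\medskip\noindent\emph{Reaching the correct children.} Divide the clock into \emph{windows} of length $32U$, and put $A(s)=\sum_t s_tu_t$.

A \emph{head sweep} ranges over the head children. It starts at the beginning of a window, with an offset in $[0,6U]$ that is a multiple of $a$. The quantity in~\eqref{eq:adv} is less than $U$, so every call has $\pi(v)=0$.

A \emph{body sweep} ranges over the body children. It starts at the middle of a window, with offset $gU+A(s)$ for an integer $0\le g\le5$. A call for child $i$ then has
\[
v\bmod32U=(16+g)U+\gamma+\sum_{t=1}^d(i_t+s_t+rq_t)u_t.
\]
Each coefficient in the sum is less than $8r=u_{t+1}/u_t$. There are thus no carries, and $\pi(v)=i\boxplus s$. In both kinds of sweep, every call evaluates the correct child.

\medskip\noindent\emph{Writing and erasing the address.} Write $A(s)=\sum_{\nu=1}^w s^{(\nu)}\omega_\nu$, where the $s^{(\nu)}$ are the bits of $s$ and $\omega_1<\dots<\omega_w$ are powers of two in $[r^3,U/16]$. Each $s^{(\nu)}$ has a routine $\mathsf{Addr}_\nu$ of scale $a$. At a secret level, it is the head sweep for bit $\nu$ of field $\ell$. At a public level, it reads that bit of the shift and rounds up to a multiple of $a$. The following routine starts at an offset $gU$ with $0\le g\le5$.

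\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Routine} $\mathsf{Body}$
\begin{enumerate}
\item For $\nu=w,\dots,1$: run $\mathsf{Addr}_\nu$, then round up to a multiple of $\omega_\nu$.
\item Run the body sweep for the chosen bit. (The twin runs the twin sweep.)
\item For $\nu=1,\dots,w$:
\begin{enumerate}
\item in each period of length $2\omega_\nu$, move the residues $0,\ a,\ \omega_\nu,\ \omega_\nu+a$ to $0,\ a,\ a,\ 2a$, respectively;
\item run the twin of $\mathsf{Addr}_\nu$;
\item subtract $a$.
\end{enumerate}
\item Round up to a multiple of $U$.
\end{enumerate}
\end{minipage}}\end{center}

After step 1, the offset is $gU+A(s)$, as a body sweep requires. Step 2 adds $ab'$, where $b'$ is the bit that the sweep computes. Iteration $\nu$ of step 3 starts at $p_1+s^{(\nu)}\omega_\nu+ab'$, where $p_1=gU+\sum_{\nu'>\nu}s^{(\nu')}\omega_{\nu'}$ is a multiple of $2\omega_\nu$. Its three parts lead to
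\[
p_1+a(s^{(\nu)}+b'),\qquad p_1+a(1+b'),\qquad p_1+ab'.
\]
So $\mathsf{Body}$ is a routine of scale $U$ for $b'$. Its moves are nondecreasing with displacement at most $U$, and its head sweeps start at offsets below $(g+1)U$.

\medskip\noindent\emph{Finishing the level.} Let $\mathsf{Head}$ be the head sweep for the chosen bit, followed by rounding up to a multiple of $U$. Combine $\mathsf{Head}$ and $\mathsf{Body}$ by Lemma~\ref{lem:par} with $q=2$. The calls occur at offsets $gU$ with $0\le g\le5$, as required, and the final offset is $4Ub$.

Give a separate window to each sweep, each public $\mathsf{Addr}_\nu$, and each move outside these. A window allows displacement $8U$, which is enough. The number of windows is $4((5w+2)+2)+2=20w+18$, and their total length is at most $2^{10}wU\le\kappa/2$. In particular, all calls and reads have $v<\kappa$, so they see the prefix $\rho$. Finally, round up to a multiple of $\kappa$ by a move of duration $4\kappa$, and pad to duration $8\kappa$.
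\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Run the program for the answer bit of the root from $\theta=p=0$, and apply Lemma~\ref{lem:sim}. The map $\col$ selects and masks bits of $y$. Each move takes a constant number of additions, comparisons, and roundings to powers of two, on numbers of $O(\log W)$ bits. This gives the depth bound. To find step $t$, descend through the $O(\log W)$ levels of the recursion, whose durations are fixed.
\end{proof}

\section{Wildcard `*' with Equality Comparisons}\label{sec:cmp}

In a round of the \emph{comparison model}, an algorithm names pairs of positions in $T$ and $P$ and learns which pairs hold equal characters. Both positions may lie in the same string. All other computation is free, and the positions of the stars are known.

\begin{theorem}\label{thm:cmp}
Fix $0<\eps<1$, let $m$ be sufficiently large, and let $n\ge m^2$. Over an unbounded alphabet, no algorithm in the comparison model solves `*' matching with at most $nm^{1-\eps}$ comparisons in at most $m^{c\eps^4}$ rounds.
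\end{theorem}

We hide each value of each predicate $f_t$ at a random text position, so that one probe costs about $n/m$ comparisons.

\begin{proof}
Take $h=0$ and the largest $L$ with $W\le m/13$. Then $B=1$, and $N=D\ge m^{1-8/d}$ for large $m$. Let
\[
V=0\,\#\,1\,\#\cdots(3W-1)\,\#,
\]
where each integer is one symbol. The pattern is $V$ with stars around all its symbols. It has length $12W+1\le m$.

The text has $6W$ blocks of length $b=\lfloor n/(6W)\rfloor-1$, each followed by $\#$. Note that $b\ge n/(7W)\ge6W$. Independently in each block $t$, place $3W$ \emph{needles} $(t,u)$, $u\in[3W]$, at distinct uniformly random positions. Needle $(t,u)$ holds the symbol $u$ if $f_t(t+u)=1$. Every other position of a block holds a symbol that occurs nowhere else. Pad the text to length $n$ with further such symbols.

Until it exhausts $V$, the greedy scan enters block $t$ waiting for the symbol $y_t-t$. Indeed, it advances to the next integer exactly when $f_t(y_t)=1$. By Theorem~\ref{thm:walk}, $V\preceq T$ if and only if the answer is $1$.

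Suppose an algorithm makes at most $Q=nm^{1-\eps}$ comparisons, each between distinct positions. The players choose the needle positions by shared randomness and simulate it. Give needle $(t,u)$ the \emph{label} $u$, and label the positions of $V$ and the separators by their symbols. A comparison is a \emph{hit} if its positions have the same label. Any other comparison returns ``unequal''. The outcome of a hit is determined by at most one table entry for each needle involved. Call a needle \emph{located} once it has taken part in a hit. In each round, one player for each newly located needle probes the entry it needs.

Order the comparisons within each round. Let $G$ be the number of hits that locate a new needle, so that there are at most $2G$ probes. Fix the tree, the algorithm's coins, and a set $J$ of $g$ comparison numbers. We claim that the first $g$ such hits occur exactly at $J$ with probability at most $(2/b)^g$.

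Call a position \emph{known} if it is in $V$, is a separator, or holds a located needle. Given $J$ and the labels of these $g$ hits, we can reconstruct the run up to the last of them. This is because any other comparison either involves two known positions or is not a hit. A hit in $J$ with one known position has a forced label and fixes the position of one new needle. A hit with no known position has at most $3W\le b/2$ possible labels and fixes the positions of two. Any $\nu$ specified needles occupy specified positions with probability at most $(b-3W)^{-\nu}\le(2/b)^\nu$. Summing over the labels, each hit contributes a factor of at most $2/b$. This proves the claim.

Hence $\Pr[G\ge g]\le\binom{\lfloor Q\rfloor}g(2/b)^g\le2^{-g}$ for $g\ge11Q/b$. The expected number of probes is at most $22Q/b+2=O(m^{2-\eps})$. On the other hand,
\[
ND^{1-4/d}\ge m^{2-20/d},\qquad \eps\ge30/d,\qquad m^{c\eps^4}\le m^{1/(2d^4)}\le D^{1/d^4}/10.
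\]
For large $m$, Theorem~\ref{thm:game} bounds the success probability by $0.51$.
\end{proof}

An MPC algorithm is \emph{comparison-based} if each input character occupies a word that can only be copied, sent, or tested for equality with a character on the same machine. Its other words are unrestricted. The small-pattern algorithm of~\cite{HSSS} is of this kind.

\begin{corollary}\label{cor:cmp}
Fix $1-x<\mu\le1/2$. Over an unbounded alphabet, a comparison-based MPC algorithm for `*' matching with $m=\lfloor n^\mu\rfloor$, on $\tO(n^x)$ machines of memory $\tO(n^{1-x})$, needs $n^{\Omega(1)}$ rounds.
\end{corollary}
\begin{proof}
Simulate an MPC round by comparing all pairs of characters that share a machine. This takes at most $\M\Sm^2=\tO(n^{2-x})$ comparisons. Choose $\eps$ with $\mu(1-2\eps)>1-x$. Then $m^{c\eps^4}$ rounds use at most $nm^{1-\eps}$ comparisons, and Theorem~\ref{thm:cmp} applies.
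\end{proof}

\section{Wildcard `*' with Arbitrary Messages}\label{sec:ro}

Fix $0<\eps\le x<1$. Let $\Lambda$ be the largest integer with $\kappa^\Lambda\le n^{1-1/d}$, let $h$ be the least integer with $k^h\ge n^{1-x+1/d}$, and let $L=\Lambda-h$. For large $n$,
\begin{equation}\label{eq:par}
N\ge n^{1-9/d},\qquad D\ge n^{x-11/d}\ge n^{0.6x},\qquad 2^h\le n^{1/d^2}.
\end{equation}
Let $\lambda=\lceil\log_2^2n\rceil$. Let $H$ be a function from $O(\lambda)$ bits to $1+wL$ bits. Its arguments below are encoded injectively by padded concatenation.

\begin{problem}[Keyed tree]
Given a $\lambda$-bit key $\alpha_\tau$ for each row and a $\lambda$-bit key $\beta_j$ for each column, find the answer of the following address tree. Its entries are $z(\tau,j)=H(1,\tau,j,\alpha_\tau,\beta_j)$, and its public shift $s(\sigma,\rho)$ is the first $w$ bits of $H(0,\sigma,\rho)$.
\end{problem}

\subsection{Lower bound with a random oracle}

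\begin{theorem}\label{thm:ro}
Let $H$ and the keys be uniformly random. Consider an MPC algorithm with $\tO(n^{2x-\eps})$ machines of memory $\tO(n^{1-x})$, which makes polynomially many queries to $H$ and uses at most $n^{cx\eps^4}$ rounds. For large $n$, it solves the keyed tree problem with probability less than $0.6$.
\end{theorem}

A machine can know only $B$ keys. The public levels ensure that these keys give access to little more than $B$ useful entries. To state this, view each cell as an edge between its two words. Let $\Gamma_h$ be the complete bipartite graph of all cells of level $h$. For $\ell=h,\dots,1$, let $\Gamma_{\ell-1}$ consist of the children of the edges of $\Gamma_\ell$. The answer depends only on the public shifts and the entries in $\Gamma_0$. Appendix~\ref{app} proves the following.

\begin{lemma}\label{lem:lift}
With probability at least $1-1/N$ over uniform public shifts, any set of at most $B$ rows and at most $B$ columns spans at most $7k2^hB\ln(2N)$ edges of $\Gamma_0$.
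\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ro}]
Let $R$ be the number of rounds and $q=n^{O(1)}$ the number of queries. A query $(1,\tau,j,\alpha,\beta)$ is \emph{valid} if $\alpha=\alpha_\tau$ and $\beta=\beta_j$.

Fix $H$, the coins, a machine, a round, and a possible content of that machine's memory. Its queries in the round are then fixed, and they contain at most $2q$ guesses for keys. Over the choice of keys, $B$ distinct keys are guessed correctly with probability at most $(2q)^B2^{-\lambda B}$. For large $n$, a memory has fewer than $B$ bits. Take a union bound over all memory contents, machines, and rounds. Except with probability $\M R\,2^B(2q/2^\lambda)^B=o(1)$, the valid queries of each machine in each round involve at most $B$ keys.

Now fix public shifts satisfying Lemma~\ref{lem:lift}, and let one player simulate each machine. The shared randomness supplies the keys, the coins, and all remaining values of $H$ other than the entries in $\Gamma_0$. A valid query for an entry in $\Gamma_0$ is answered by a probe. If a machine's valid queries in a round would involve more than $B$ keys, its player stops, and the players give up at the end of that round. Otherwise, the published probes let everyone compute all messages. This is a legal strategy in the probe game, and it reproduces the algorithm's run unless the players give up.

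By Lemma~\ref{lem:lift}, \eqref{eq:par}, and $\eps\ge30/d$, the number of probes is at most
\[
\M R\cdot7k2^hB\ln(2N)\le Bn^{2x-29/d}.
\]
In comparison, $ND^{1-4/d}=BD^{2-4/d}\ge Bn^{2x-26/d}$. Also $R\le n^{x/(2d^4)}\le D^{1/d^4}/10$. By Theorem~\ref{thm:game}, the algorithm succeeds with probability at most $0.51+o(1)$.
\end{proof}

\subsection{Reduction to `*' matching}

\begin{theorem}\label{thm:red}
Suppose $H$ is computed by a given circuit of fan-in two and depth $o(\log n)$. Then the keyed tree problem reduces to subsequence testing over $O(\log n)$ symbols, and to `*' matching over $\{0,1\}$, on strings of length at most $n$. The reductions take $O(1)$ rounds on $O(n^x)$ machines, with polynomial local time.
\end{theorem}
\begin{proof}
For $y<9W$, let $b_y$ be the bit string $(y,\beta_{\col(y)})$, of a common length $\lambda'=O(\lambda)$. By Theorem~\ref{thm:walk}, $f_t(y)=F_t(b_y)$ for a formula $F_t$ in which at most one row key is hardwired. We may take all $F_t$ to be complete binary AND/OR trees of the same depth $\Delta=o(\log n)$, with literals or constants at the leaves.

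For each depth $j$, we construct strings $\gY_j(b)$, $\gX_j(F)$, and $\gZ_j$ such that
\begin{equation}\label{eq:gad}
\gY_j(b)\preceq\gZ_j\ \text{ for all }b,\qquad \gY_j(b)\preceq\gX_j(F)\iff F(b)=1.
\end{equation}
Let $\gY_0(b)$ list the bits of $b$, each followed by $\$$, and let $\gZ_0=(01\$)^{\lambda'}$. For the literal ``bit $i$ equals $v$'', let $\gX_0=(01\$)^{i-1}\,v\$\,(01\$)^{\lambda'-i}$. The separators must be matched one to one, so~\eqref{eq:gad} holds. For the constants true and false, use $\gZ_0$ and the empty string.

Assume~\eqref{eq:gad} at depth $j$, and let $\#_j$ be a new symbol. We use the following property.
\begin{itemize}
\item[$(\star)$] Suppose the greedy scan is at the start of $\gY_j(b)\#_j\gY_j(b')\#_j$. Reading $\gX_j(F)\#_j\gZ_j\#_j$ consumes both blocks if $F(b)=1$, and exactly the first block otherwise.
\end{itemize}
Indeed, if $F(b)=1$, the first block ends at the first separator and the second fits into $\gZ_j\#_j$. Otherwise the scan skips the first separator, and the first block ends at the second one. Now define
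\begin{align*}
\gY_{j+1}(b)&=\gY_j(b)\#_j\gY_j(b)\#_j, & \gX_{j+1}(F\wedge G)&=\gX_j(F)\#_j\gX_j(G)\#_j,\\
\gZ_{j+1}&=\gZ_j\#_j\gZ_j\#_j, & \gX_{j+1}(F\vee G)&=\gX_j(F)\#_j\gZ_j\#_j\gX_j(G)\#_j.
\end{align*}
The AND gadget is correct because the separators must be matched one to one. The OR gadget is correct by $(\star)$. At depth $\Delta$, all strings have length $O(3^\Delta\lambda)=n^{o(1)}$.

Let $V$ be the concatenation of $\gY_\Delta(b_y)\#_\Delta$ for $y\in[9W]$. Let $T$ be the concatenation of $\gX_\Delta(F_t)\#_\Delta\gZ_\Delta\#_\Delta$ for $t\in[6W]$. By $(\star)$, the first $t$ text blocks consume exactly $\min(y_t,9W)$ blocks of $V$. So $V\preceq T$ if and only if the answer is $1$.

For the binary version, encode symbol number $i\ge1$ as $10^i1$, and put stars around the codewords of $V$. A codeword occurs in the encoded text only where its symbol occurs in $T$. This remains true after padding the text with ones. All lengths before padding are at most $Wn^{o(1)}\le n$.

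Each block is computed from its index, the circuit, and at most one key. Sorting delivers the keys, and prefix sums place the blocks.
\end{proof}

\subsection{Conditional consequences}

\begin{hypothesis}\label{hyp}
For all constants $0<\eps\le x<1$, there is a family of circuits $H$, of fan-in two and depth $o(\log n)$, for which the conclusion of Theorem~\ref{thm:ro} remains true. Here the keys are random, and the algorithm is given the circuit and runs in polynomial local time.
\end{hypothesis}

This is the instantiation step of the random oracle methodology, as in~\cite{CHS}, with an added restriction on depth. Since $H$ has $O(\log^2n)$ input bits, the restriction admits any hash function whose depth is polylogarithmic in its input length. The hypothesis is unproved, and the methodology is known to fail for some specially designed schemes~\cite{CGH}. We use it only in the next statement.

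\begin{corollary}\label{cor:main}
Assume Hypothesis~\ref{hyp}.
\begin{enumerate}
\item[(a)] Fix $0<\eps\le x<1$. An MPC algorithm for `*' matching over $\{0,1\}$, with $\tO(n^{2x-\eps})$ machines of memory $\tO(n^{1-x})$ and polynomial local time, needs $\Omega(n^{cx\eps^4})$ rounds.
\item[(b)] Fix $0<\delta\le1$. A CRCW PRAM algorithm for subsequence testing on strings of length at most $n$, with $O(n^{2-\delta})$ work, needs depth $n^{\Omega(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), compose the algorithm with Theorem~\ref{thm:red}. For (b), take $x=1-\delta/2$ and $\eps=\delta/2$. A PRAM step is simulated by sorting in $O(1)$ MPC rounds, with total memory linear in the number of processors and used memory cells~\cite{GSZ}. This takes $O(n^{2-\delta}/n^{1-x})=O(n^{2x-\eps})$ machines. Now apply the subsequence version of Theorem~\ref{thm:red}.
\end{proof}

\begin{thebibliography}{99}\small
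\bibitem{AB} A. Abboud and K. Bringmann. Tighter connections between Formula-SAT and shaving logs. ICALP 2018.
\bibitem{AHVW} A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends. STOC 2016.
\bibitem{Ben} C. H. Bennett. Logical reversibility of computation. IBM J. Res. Dev., 1973.
\bibitem{BL} Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.
\bibitem{BG90} D. Breslauer and Z. Galil. An optimal $O(\log\log n)$ time parallel string matching algorithm. SIAM J. Comput., 1990.
\bibitem{BG92} D. Breslauer and Z. Galil. A lower bound for parallel string matching. SIAM J. Comput., 1992.
\bibitem{BCKLS} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. STOC 2014.
\bibitem{CGH} R. Canetti, O. Goldreich, and S. Halevi. The random oracle methodology, revisited. J. ACM, 2004.
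\bibitem{CGKP} P. Charalampopoulos, E. Gorbachev, T. Kociumaka, and S. P. Pissis. Stringology in MPC: suffix array and applications in $O(1)$ rounds. arXiv:2612.36423, 2026.
\bibitem{CHS} K.-M. Chung, K.-Y. Ho, and X. Sun. On the hardness of massively parallel computation. SPAA 2020. arXiv:2008.06554.
\bibitem{GSZ} M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
\bibitem{HSSS} M. Hajiaghayi, H. Saleh, S. Seddighin, and X. Sun. String matching with wildcards in the massively parallel computation model. SPAA 2021. arXiv:1910.11829.
\bibitem{KSV} H. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. SODA 2010.
\bibitem{Loh} M. Lohrey. Compressed subsequence checking is PSPACE-complete. arXiv:2609.14490, 2026.
\bibitem{RVW} T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). J. ACM, 2018.
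\end{thebibliography}

\appendix
\section{Random Lifts}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $e_i(X,Y)$ count the edges of $\Gamma_{h-i}$ between a set $X$ of left vertices and a set $Y$ of right vertices. Put $\eta=3k\ln(2N)$. We show by induction on $i$ that, except with probability $i/N^2$, all $X,Y$ satisfy
\begin{equation}\label{eq:lift}
e_i(X,Y)\le(2/k)^i|X||Y|+(2^i-1)\eta(|X|+|Y|).
\end{equation}
The case $i=0$ is immediate. Fix $\Gamma_{h-i}$ satisfying~\eqref{eq:lift}. The next graph replaces each vertex by $k$ copies, and each edge by a perfect matching with an independent uniform shift.

Fix sets $X,Y$ in the new graph. Let $\xi_u$ be the fraction of the copies of $u$ that lie in $X$, and define $\zeta_v$ likewise for $Y$. Then $Z=e_{i+1}(X,Y)$ has mean $\mu=k\sum_{uv}\xi_u\zeta_v$, where the sum is over the old edges. Choose old vertices independently with probabilities $\xi_u$ and $\zeta_v$, apply~\eqref{eq:lift} to the chosen sets, and take expectations. This gives
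\[
\mu\le(2/k)^i\,|X||Y|/k+(2^i-1)\eta(|X|+|Y|).
\]
Since $Z$ is a sum of independent variables in $[0,k]$, we have $\mathbb E\exp(Z/k)\le\exp(2\mu/k)$. With $g=|X|+|Y|$, Markov's inequality yields
\[
\Pr[Z>2\mu+\eta g]\le(2N)^{-3g}.
\]
At most $(2N)^g$ pairs $(X,Y)$ have total size $g$. Summing over $g\ge1$, the probability that any pair fails is at most $1/N^2$. If none fails, then~\eqref{eq:lift} holds for $i+1$.

Finally, take $i=h\le N$ and $|X|,|Y|\le B=k^h$. The bound becomes at most $2^hB+2^{h+1}\eta B\le7k2^hB\ln(2N)$.
\end{proof}

\end{document}
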